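# Sharp Calmness Requirements for Second-Order Derivatives of the Value Function in Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order optimality conditions for bilevel programs use an inf–max formula for the second-order directional derivative of the lower-level value function. For nonunique lower-level solutions, this formula has been invoked under calmness of the solution map. We determine which calmness moduli $\rho$ suffice, for $C^2$ problems with locally bounded, R-regular feasible sets. If the problem is convex in the lower-level variable and its Hessians have modulus of continuity $\omega$, the formula (with the value $-\infty$ allowed) is guaranteed if and only if $\omega(t)\rho(t)=o(t)$. Thus convex $C^{2,1}$ problems need neither calmness nor a second-order sufficient condition. For nonconvex $C^4$ problems with linear independence and strict complementarity at all solutions, the formula is guaranteed if and only if $\rho(t)=O(t)$, and existence of the derivative is guaranteed if and only if $\int_0^1\rho(t)^2t^{-2}\,dt<\infty$. Without strict complementarity, calmness guarantees neither. We also show that a necessary condition of Dardour, Lafhim and Kalmoun based on the formula can reject a partially calm global solution.

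**Keywords.** Bilevel optimization; Calmness; Optimal value function; Second-order directional derivative.

**2020 Mathematics Subject Classification.** 90C31, 90C46.

## 1. Introduction

In a bilevel program, a leader optimizes over the optimal responses of a follower. We consider the optimistic problem

$$\min_{x,y}\{F(x,y)\mid G(x,y)\le0,\ y\in S(x)\},\tag{BOP}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $S(x)$ is the solution set of

$$\min_y\{f(x,y)\mid g_j(x,y)\le0,\ j=1,\dots,q\}.\tag{$P[x]$}$$

We write $Y(x)$ for the feasible set of $(P[x])$ and $\varphi(x)$ for its optimal value.

Under partial calmness, a solution of (BOP) locally minimizes $\kappa F+f-\varphi$ subject to $G\le0$ and $g\le0$, for some $\kappa>0$. Second-order conditions for this problem contain the second-order directional derivative $\varphi''$; see [4, 8]. To use them, one must know that $\varphi''$ exists and express it through the data.

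Classical sensitivity analysis does this under second-order sufficient conditions [1, 3]. Nonisolated solutions were treated under conditions of quadratic growth type by Shapiro [11] and by Bonnans and Ioffe [2]. Dardour, Lafhim and Kalmoun [4, Theorem 3.2] rely instead on a statement attributed to Minchenko and Tarakanov [9]. It asserts formula (2.3) below when the data are $C^2$, $Y$ is R-regular, $S$ is calm, and a first-order infimum is attained. Our comments on this statement concern the form quoted in [4].

We ask how far the calmness hypothesis can be weakened. Suppose that $S(x)$ lies within distance $O(\rho(|x-\bar x|))$ of $S(\bar x)$, where $\rho$ is a concave modulus. Calmness is the case $\rho(t)=t$. Under the standing assumption (A) of Section 2, each condition in the following table is necessary and sufficient for the conclusion to hold throughout the class.

| Class of lower-level problems | Formula (2.3) holds | $\varphi''$ exists |
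|---|---|---|
| Convex in $y$, Hessians with modulus $\omega$ | $\omega(t)\rho(t)=o(t)$ | $\omega(t)\rho(t)=o(t)$ |
| $C^4$, linear independence, strict complementarity | $\rho(t)=O(t)$ | $\int_0^1\rho(t)^2t^{-2}dt<\infty$ |
| $C^\infty$, linear independence only | no modulus suffices | no modulus suffices |

In the first row, $\varphi''$ may equal $-\infty$. That row removes every stability and growth hypothesis on the solutions of convex $C^{2,1}$ problems, so it is a second-order counterpart of Gol'shtein's first-order theorem [5]. The closest precedent we know is Kiselman's theorem [6] that a plane shadow of a $C^{2,1}$ convex body in $\mathbb R^3$ has a twice differentiable boundary. This is essentially the jointly convex, unconstrained case with $n=m=1$, and the idea of combining convexity with Lipschitz Hessians goes back to that work.

The second row exhibits a range of moduli in which the derivative always exists although the formula can be wrong. The third row shows that the statement used in [4] is false without further assumptions.

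Section 2 fixes the notation and recalls the classical upper estimate. Section 3 treats convex problems and derives a necessary condition for (BOP). Section 4 treats nonconvex problems.

## 2. Preliminaries

**2.1. Notation and constraint qualifications.** Fix $\bar x$, and let $\ell(x,y,w)=f(x,y)+w^\top g(x,y)$. For $y\in S(\bar x)$, let $J(y)$ be the set of active indices and $\Lambda(y)$ the set of Lagrange multipliers. The symbols $\nabla$ and $\nabla^2$ refer to all variables except $w$, and $\nabla^2h[e]^2=e^\top\nabla^2h\,e$. The constant $C$ may change from line to line.

The map $Y$ is *R-regular* at $(\bar x,\bar y)$ if

$$\operatorname{dist}(y,Y(x))\le C\max\{0,g_1(x,y),\dots,g_q(x,y)\}$$

for all $(x,y)$ near $(\bar x,\bar y)$. This follows from the lower-level Mangasarian–Fromovitz condition (LMFCQ), hence from linear independence of the active gradients $\nabla_yg_j$ (LLICQ). For convex problems it follows from Slater's condition. Throughout we assume:

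**(A)** The functions $f,g_j$ are $C^2$, the sets $Y(x)$ lie in a fixed bounded set for $x$ near $\bar x$, $S(\bar x)\neq\emptyset$, and $Y$ is R-regular at every point of $\{\bar x\}\times S(\bar x)$.

Under (A), $S(x)\ne\emptyset$ and $\varphi(x)\le\varphi(\bar x)+C|x-\bar x|$ near $\bar x$. Hence cluster points of solutions as $x\to\bar x$ belong to $S(\bar x)$.

**2.2. Moduli.** A *modulus* is a continuous, concave, nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The quotient $\rho(t)/t$ is then nonincreasing, so $t=O(\rho(t))$ as $t\downarrow0$. We call $S$ *$\rho$-calm* if

$$\operatorname{dist}(y,S(\bar x))\le C\rho(|x-\bar x|)\quad\text{for all $x$ near $\bar x$ and all } y\in S(x).$$

The data have *Hessian modulus* $\omega$ if $\|\nabla^2h(p)-\nabla^2h(p')\|\le C\omega(|p-p'|)$ for $h=f,g_1,\dots,g_q$ and all $p,p'$ near $\{\bar x\}\times S(\bar x)$. Taking concave majorants shows that every problem satisfying (A) has both properties for some moduli $\rho$ and $\omega$.

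**2.3. Directional derivatives.** Fix $d,r\in\mathbb R^n$ and put $x_t=\bar x+td+\frac12t^2r$. With $\varphi'(\bar x;d)$ the usual directional derivative, set

$$\varphi''(\bar x;d,r)=\lim_{t\downarrow0}\frac{\varphi(x_t)-\varphi(\bar x)-t\varphi'(\bar x;d)}{t^2/2}.\tag{2.1}$$

Infinite limits are allowed. In our examples of nonexistence, the quotient is bounded and oscillates.

For $y\in S(\bar x)$, consider the dual pair of linear programs

$$\min_v\{\nabla f(\bar x,y)(d,v)\mid\nabla g_j(\bar x,y)(d,v)\le0,\ j\in J(y)\},\qquad\max_{w\in\Lambda(y)}\nabla_x\ell(\bar x,y,w)d.\tag{2.2}$$

Denote their value by $\Phi_1(y)$ and their solution sets by $V(y)$ and $\Lambda^2(y)$. Let $S_1$ be the set of minimizers of $\Phi_1$ on $S(\bar x)$, and put

$$Q(y,v,w)=\nabla_x\ell(\bar x,y,w)r+\nabla^2\ell(\bar x,y,w)[(d,v)]^2.$$

The formula under study is

$$\varphi''(\bar x;d,r)=\Phi(d,r):=\inf_{y\in S_1}\ \inf_{v\in V(y)}\ \max_{w\in\Lambda^2(y)}Q(y,v,w).\tag{2.3}$$

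For $r=0$ it is the formula used in [4]. The linearized constraints are printed there with the opposite sign, and we read them as in (2.2).

The following upper estimate is classical; compare [1, 3].

**Lemma 2.1.** *Assume (A) and let $y\in S(\bar x)$. Then $V(y)$ and $\Lambda^2(y)$ are nonempty. For every $v\in V(y)$, the maximum in (2.3) is attained, and*

$$\varphi(x_t)\le\varphi(\bar x)+t\Phi_1(y)+\frac{t^2}2\max_{w\in\Lambda^2(y)}Q(y,v,w)+o(t^2).$$

*Proof.* R-regularity with $x=\bar x$ and Farkas' lemma give $\Lambda(y)\neq\emptyset$. R-regularity also gives $y_t\in Y(x_t)$ with $|y_t-y|=O(t)$, and any cluster point of $(y_t-y)/t$ is primal feasible in (2.2). So both programs are solvable.

Let $v\in V(y)$ and $J'=\{j\in J(y)\mid\nabla g_j(\bar x,y)(d,v)=0\}$. With derivatives taken at $(\bar x,y)$, consider

$$\min_u\{\nabla f(r,u)+\nabla^2f[(d,v)]^2\mid\nabla g_j(r,u)+\nabla^2g_j[(d,v)]^2\le0,\ j\in J'\}.$$

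The point $y+tv$ violates the constraints of $(P[x_t])$ by $O(t^2)$, so the same argument shows that this program is feasible. By complementary slackness in (2.2), its dual maximizes $Q(y,v,\cdot)$ over $\Lambda^2(y)$. Hence both are solvable with equal values. For an optimal $u$, the point $y+tv+\frac12t^2u$ violates the constraints by $o(t^2)$, so it lies within $o(t^2)$ of $Y(x_t)$. Expanding $f$ proves the estimate. □

## 3. Second-Order Derivatives for Convex Lower-Level Problems

We call the lower-level problem *convex* if $f(x,\cdot)$ and all $g_j(x,\cdot)$ are convex for every $x$ in a neighborhood of $\bar x$.

**Theorem 3.1.** *Let the lower-level problem be convex and satisfy (A). Suppose that the data have Hessian modulus $\omega$, that $S$ is $\rho$-calm, and that*

$$\omega(t)\rho(t)=o(t)\quad\text{as }t\downarrow0.\tag{3.1}$$

*Then, for all $d,r$, the derivative $\varphi''(\bar x;d,r)$ exists in $[-\infty,\infty)$ and is given by (2.3).*

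Perturbed solutions may drift along $S(\bar x)$ at a rate that $\rho$ does not control. The next lemma handles this drift by showing that the kernel of the Hessian is constant along the solution set.

**Lemma 3.1.** *Let $L(t,y)$ be $C^2$, and convex in $y$ for all small $|t|$. Let $M$ be a compact convex set of minimizers of $L(0,\cdot)$, and let $L$ have Hessian modulus $\omega$ near $\{0\}\times M$. Put $E(y,v)=\nabla^2L(0,y)[(1,v)]^2$. Suppose that $\bar y\in M$ and that $\bar v$ minimizes $E(\bar y,\cdot)$. If $t_k\downarrow0$, $y_k\to\bar y$ and $\omega(t_k)\operatorname{dist}(y_k,M)=o(t_k)$, then*

$$L(t_k,y_k)\ge L(0,\bar y)+t_k\,\partial_tL(0,\bar y)+\frac{t_k^2}2E(\bar y,\bar v)+o(t_k^2).$$

*Proof.* Write $\beta(y)=\partial_tL(0,y)$, $b=\nabla\beta$ and $H(y)=\nabla^2_{yy}L(0,y)\succeq0$. On $M$, the quotient $(L(t,\cdot)-L(0,\cdot))/t$ is convex for $t>0$ and concave for $t<0$. Hence $\beta$ is affine on $M$, and

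$$E(y,v)=\lim_{t\downarrow0}2t^{-2}\big(L(t,y+tv)-L(0,y)-t\beta(y)\big)$$

is jointly convex on $M\times\mathbb R^m$. It is also continuous there.

The recession function of a closed proper convex function can be computed from any point of its domain [10, Theorem 8.5]. Therefore, for each $e\in\mathbb R^m$,

$$\lim_{\lambda\to\infty}\frac{E(y,\lambda e)-E(y,0)}\lambda=\begin{cases}2b(y)^\top e,&H(y)e=0,\\+\infty,&H(y)e\ne0\end{cases}$$

does not depend on $y\in M$. So $Z=\ker H(y)$ and the restriction of $b(y)$ to $Z$ are constant on $M$. Since $b(\bar y)=-H(\bar y)\bar v$, we obtain $b(y)\perp Z$ for all $y\in M$. Consequently,

$$v(y)=-\big(H(y)|_{Z^\perp}\big)^{-1}b(y)$$

is continuous on $M$ and minimizes $E(y,\cdot)$. Since $\nabla_yL(0,\cdot)=0$ on $M$, we also have $M-\bar y\subset Z$. Thus the affine function $\beta|_M$ is constant.

Let $z_k$ be the projection of $y_k$ onto $M$, and let $p_k=z_k+t_kv(z_k)$. As $b(z_k)+H(z_k)v(z_k)=0$, Taylor's formula gives $\nabla_yL(t_k,p_k)=O(t_k\omega(t_k))$. By convexity,

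$$L(t_k,y_k)\ge L(t_k,p_k)-Ct_k\omega(t_k)(|y_k-z_k|+t_k)=L(t_k,p_k)+o(t_k^2).$$

Finally,

$$L(t_k,p_k)=L(0,\bar y)+t_k\beta(\bar y)+\tfrac12t_k^2E(z_k,v(z_k))+o(t_k^2),$$

and $E(z_k,v(z_k))\to E(\bar y,v(\bar y))=E(\bar y,\bar v)$. □

*Proof of Theorem 3.1.* Take any sequence $t_k\downarrow0$ and points $y_k\in S(x_{t_k})$. After passing to a subsequence, $y_k\to\bar y\in S(\bar x)$.

**Step 1: the first-order term.** For $w\in\Lambda^2(\bar y)$, the minimum of $\ell(\bar x,\cdot,w)$ is $\varphi(\bar x)$. Hence

$$\varphi(x_{t_k})\ge\ell(x_{t_k},y_k,w)\ge\varphi(\bar x)+t_k\Phi_1(\bar y)+o(t_k).$$

Comparison with Lemma 2.1 shows that $\bar y\in S_1$. As the sequence was arbitrary, we recover Gol'shtein's expansion

$$\varphi(x_t)=\varphi(\bar x)+t\min_{S(\bar x)}\Phi_1+o(t).\tag{3.2}$$

By Lemma 2.1, the upper limit of the quotient in (2.1) is at most $\Phi(d,r)$. We may therefore assume $\Phi(d,r)>-\infty$, and it suffices to prove the matching lower bound along our subsequence.

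**Step 2: multipliers for the second-order problem.** The polyhedron $\Lambda^2(\bar y)\subset\mathbb R^q_+$ has finitely many vertices $w^i$, and the maximum in (2.3) is attained at one of them. Thus the program

$$\min_{v,s}\{s\mid v\in V(\bar y),\ Q(\bar y,v,w^i)\le s\text{ for all }i\}$$

has a finite value, which is at least $\Phi(d,r)$. A linear function bounded below on a nonempty set defined by finitely many convex quadratic inequalities attains its infimum [7]. Let $(\bar v,\bar s)$ be a solution.

The nonaffine constraints can be satisfied strictly, so multipliers exist. They give a convex combination $w$ of the $w^i$ such that $\bar v$ minimizes $Q(\bar y,\cdot,w)$ on $V(\bar y)$, with value $\bar s$.

Put $J_+=\{j\mid w_j>0\}$, $J_0=J(\bar y)\setminus J_+$ and $a_j=\nabla g_j(\bar x,\bar y)$. By complementary slackness,

$$V(\bar y)=\{v\mid a_j(d,v)=0\ (j\in J_+),\ a_j(d,v)\le0\ (j\in J_0)\}.$$

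Hence there are numbers $\nu_j$, nonnegative for $j\in J_0$, such that $\bar v$ minimizes

$$Q(\bar y,v,w)+2\sum_{j\in J(\bar y)}\nu_ja_j(d,v)\tag{3.3}$$

over $\mathbb R^m$, again with value $\bar s$.

**Step 3: a convex lower model.** Define

$$L(t,y)=f(x_t,y)+\sum_{j\in J_+}(w_j+t\nu_j)g_j(x_t,y)+t\sum_{j\in J_0}\nu_ja_j(td,y-\bar y).$$

This function is convex in $y$ for small $|t|$ and has Hessian modulus $\omega$. Every point of $M=S(\bar x)$ minimizes $L(0,\cdot)=\ell(\bar x,\cdot,w)$. Moreover, $\partial_tL(0,\bar y)=\varphi'(\bar x;d)$, and $E(\bar y,\cdot)$ is the function (3.3).

For $j\in J_0$, convexity gives

$$0\ge g_j(x_{t_k},y_k)=g_j(\bar x,y_k)+t_k\nabla_xg_j(\bar x,\bar y)d+o(t_k)\ge a_j(t_kd,y_k-\bar y)+o(t_k).$$

Therefore $\varphi(x_{t_k})\ge L(t_k,y_k)+o(t_k^2)$. By (3.1), Lemma 3.1 applies and yields

$$\varphi(x_{t_k})\ge\varphi(\bar x)+t_k\varphi'(\bar x;d)+\tfrac12t_k^2\bar s+o(t_k^2).$$

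Since $\bar s\ge\Phi(d,r)$, the proof is complete. □

Condition (3.1) is automatic when either modulus is linear.

**Corollary 3.1.** *For a convex problem satisfying (A), formula (2.3) holds if $S$ is calm. If the data have locally Lipschitz Hessians, it holds with no further assumption on $S$.*

We now show that (3.1) cannot be weakened.

**Theorem 3.2.** *Let $\omega,\rho$ be moduli for which (3.1) fails. There is a jointly convex $C^2$ function $f:\mathbb R^2\to\mathbb R$ with Hessian modulus $\omega$ such that, for the problem $\min_y\{f(x,y)\mid y^2\le1\}$, we have $S(0)=\{0\}$, $S$ is $\rho$-calm at $0$, and $\varphi''(0;1,0)$ does not exist.*

*Proof.* **Step 1: construction.** Choose $t_i\downarrow0$ with $t_i\le C\omega(t_i)\rho(t_i)$. Put $s_i=\rho(t_i)$ and $\theta_i=t_i/s_i$, so that $\theta_i\le C\omega(t_i)\to0$. After passing to a subsequence,

$$t_i\le1,\qquad\theta_i\le1,\qquad s_{i+1}\le t_i/10,\qquad\theta_{i+1}\le\theta_it_i^2/2.$$

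Write $p=(x,y)$ and fix three smooth functions:

- a function $\gamma$ with $\gamma=0$ on $[0,1]$, $\gamma''>0$ on $(1,4)$, and $\gamma'=1$ on $[4,\infty)$;
- a radial function $\zeta:\mathbb R^2\to[0,1]$, equal to $0$ for $|p|\le2$ and to $1$ for $|p|\ge3$;
- an even convex function $W$ with $W=0$ on $[-1,1]$ and $W''=1$ outside $[-2,2]$.

For $0<\theta\le1$, let

$$B_\theta(p)=K\gamma(|p|)+\zeta(p)(4\theta y^2-2xy).$$

For $K$ large, independently of $\theta$,

$$\nabla^2B_\theta\succeq0\ \text{ if }|p|\le3,\qquad\partial_yB_\theta\ge0\ \text{ if }|x|\le1,\ y\ge0.\tag{3.4}$$

Both claims are clear for $|p|\le2$. The first holds on $2\le|p|\le3$ because the Hessian of $\gamma(|p|)$ is positive definite there. For the second, when $|p|\ge2$, $|x|\le1$ and $y\ge0$, we have $\partial_y\gamma(|p|)\ge\gamma'(2)/2$, while the $y$-derivative of the other term is bounded below.

Set

$$h_i(p)=\theta_it_i^2B_{\theta_i}(p/t_i)+\theta_is_i^2W(y/s_i),\qquad f(p)=x^2+\sum_ih_i(p).$$

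**Step 2: smoothness and convexity.** The function $h_i$ vanishes for $|p|\le t_i$, and

$$\|\nabla^2h_i\|\le C\theta_i,\qquad\|\nabla^3h_i\|\le C\theta_i/t_i=C/s_i,\qquad|h_i(p)|\le C\theta_i|p|^2.$$

So $f$ is $C^2$ with bounded Hessian. If $t_j\le\delta<t_{j-1}$, its Hessian varies over a distance $\delta$ by at most

$$C\sum_{i\ge j}\theta_i+C\delta\sum_{i<j}\frac1{s_i}\le C\Big(\omega(t_j)+\delta\,\frac{\omega(t_{j-1})}{t_{j-1}}\Big)\le C\omega(\delta).$$

Given $p$, let $I=\{i\mid|p|>3t_i\}$. By (3.4), $\nabla^2f(p)$ dominates the Hessian of

$$x^2-2\Big(\sum_{i\in I}\theta_i\Big)xy+4\Big(\sum_{i\in I}\theta_i^2\Big)y^2.$$

This form is nonnegative, since $\sum_{i\in I}\theta_i$ is at most twice its largest term. Hence $f$ is convex. In particular $0\le\varphi(x)\le Cx^2$, so $\varphi'(0;1)=0$.

**Step 3: the solutions.** We have $f(0,y)>0$ for $y\ne0$, so $S(0)=\{0\}$. Let $t_j\le|x|<t_{j-1}$ and $y>3s_j+2|x|$. For $i<j$, (3.4) gives $\partial_yh_i\ge0$. For $i\ge j$,

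$$\partial_yh_i\ge\theta_i(y-2s_i-2|x|)>0.$$

Since $f(-p)=f(p)$, every $y\in S(x)$ satisfies

$$|y|\le3s_j+2|x|\le C\rho(|x|).\tag{3.5}$$

**Step 4: oscillation.** Let $x=t_j/10\in[t_{j+1},t_j)$. By (3.5), solutions satisfy $|y|\le t_j/2$, so $h_i(x,y)=0$ for $i\le j$. The remaining terms sum to $o(t_j^2)$. Hence $\varphi(x)/x^2\to1$ along these points.

Now let $A=K+3$ and $p=(At_j,s_j)$. For large $j$, we have $3t_j<|p|\le2s_j\le t_{j-1}$. Then $h_i(p)=0$ for $i<j$, the terms with $i>j$ sum to $O(\theta_{j+1})=o(t_j^2)$, and

$$h_j(p)\le(2K+4-2A)t_j^2=-2t_j^2.$$

Thus $\limsup_j\varphi(At_j)/(At_j)^2\le1-2/A^2<1$. □

For convex $C^{2,\gamma}$ data and Hölder calmness of order $\alpha$, with $\alpha,\gamma\in(0,1]$, the exact requirement is therefore $\alpha+\gamma>1$.

We next return to (BOP). For a locally Lipschitz function $\psi$ and a fixed point $\bar z$, let $\psi^\circ(\xi)$ be the Clarke derivative at $\bar z$, and let

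$$\psi^{\circ\circ}(\xi)=\limsup_{t\downarrow0}2t^{-2}\big(\psi(\bar z+t\xi)-\psi(\bar z)-t\psi^\circ(\xi)\big)$$

be the Páles–Zeidan derivative.

**Corollary 3.2.** *Let the lower-level problem satisfy the hypotheses of Theorem 3.1, and let $F,G$ be locally Lipschitz. Let $\bar z=(\bar x,\bar y)$ be feasible for (BOP) and locally minimize $\kappa F+f-\varphi$ subject to $G\le0$, $g\le0$, where $\kappa>0$. Let $\xi=(d,v)$ be critical, meaning that $\kappa F^\circ(\xi)+\nabla f(\bar z)\xi\le\varphi'(\bar x;d)$ and $c^\circ(\xi)\le0$ for every active component $c$ of $(G,g)$. Then no $\eta=(r,u)$ solves*

$$\begin{aligned}&\kappa\big(F^\circ(\eta)+F^{\circ\circ}(\xi)\big)+\nabla f(\bar z)\eta+\nabla^2f(\bar z)[\xi]^2<\Phi(d,r),\\&c^\circ(\eta)+c^{\circ\circ}(\xi)<0\quad\text{for all active $c$ with }c^\circ(\xi)=0.\end{aligned}\tag{3.6}$$

*Proof.* As in [4], put $z_t=\bar z+t\xi+\frac12t^2\eta$. Every locally Lipschitz $\psi$ satisfies $\psi(z_t)\le\psi(\bar z)+t\psi^\circ(\xi)+o(t)$. Splitting the increment at $\bar z+t\xi$ also gives

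$$\limsup_{t\downarrow0}2t^{-2}\big(\psi(z_t)-\psi(\bar z)-t\psi^\circ(\xi)\big)\le\psi^\circ(\eta)+\psi^{\circ\circ}(\xi).$$

Suppose that $\eta$ solves (3.6). Use the first estimate and (3.2) where a criticality inequality is strict. Use the second estimate and Theorem 3.1 where it is an equality. It follows that, for small $t>0$, the point $z_t$ satisfies $G\le0$, $g\le0$ and has a smaller penalized objective than $\bar z$. This is a contradiction. □

**Remark 3.1.** In [4, Theorems 3.1 and 3.2], the place of $\Phi(d,r)$ is taken by $\varphi'(\bar x;r)+\varphi''(\bar x;d,0)$. This splitting is not valid in general. Take $F=0$, $f=y$, the constraints $\pm x\le y\le1$, and $\bar z=0$, so that $\varphi(x)=|x|$. For the critical direction $\xi=(1,1)$, the vector $\eta=(-1,0)$ solves the split system, since $\varphi'(0;-1)=1$. It does not solve (3.6), since $\Phi(1,-1)=-1$.

## 4. Second-Order Derivatives for Nonconvex Lower-Level Problems

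We first replace convexity by the following nondegeneracy condition.

**(ND)** At every $y\in S(\bar x)$, LLICQ holds and the multiplier is positive on $J(y)$.

We assume no growth condition, and $S(\bar x)$ need not be a manifold.

**Theorem 4.1.** *Assume (A) and (ND), and let $S$ be $\rho$-calm.*

*(a) If $\rho(t)=O(t)$, then (2.3) holds for all $d,r$.*

*(b) If the data are $C^4$ and*

$$\int_0^1\frac{\rho(t)^2}{t^2}\,dt<\infty,\tag{4.1}$$

*then $\varphi''(\bar x;d,r)$ exists and is finite for all $d,r$.*

Part (a) is a routine argument in the spirit of [11]. In part (b) the limit need not be given by (2.3), and we prove its existence by showing that the difference quotient is almost monotone.

*Proof.* **Step 1: removal of the constraints.** Fix $y^0\in S(\bar x)$ and let $J=J(y^0)$. Choose a linear map $\pi$ such that $y\mapsto(g_J(\bar x,y),\pi y)$ is a local diffeomorphism at $y^0$. Let $y=\sigma(x,z)$ be the local solution of $g_J(x,y)=0$, $\pi y=z$. It belongs to $Y(x)$ and is as smooth as the data.

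At points of $\operatorname{gph}S$ near $(\bar x,y^0)$, the multiplier is close to that of $y^0$. By (ND), the constraints in $J$ remain active there, so these points satisfy $y=\sigma(x,\pi y)$.

Put $h(t,z)=f(x_t,\sigma(x_t,z))$. If $y\in S(\bar x)$ is near $y^0$ and has multiplier $w$, then $h(t,z)=\ell(x_t,\sigma(x_t,z),w)$ identically. Differentiation gives

$$\partial_th(0,\pi y)=\Phi_1(y),\qquad\nabla^2h(0,\pi y)[(1,e)]^2=Q(y,v,w),\tag{4.2}$$

where $v=\nabla\sigma(\bar x,\pi y)(d,e)\in V(y)$. In particular, $\Phi_1$ is continuous on $S(\bar x)$.

Cover $S(\bar x)$ by finitely many compact sets, each interior to one of these charts. For small $t>0$, take a point of $S(x_t)$ and a nearest point $y_t\in S(\bar x)$. In one of the charts, with $z=\pi y_t$, we obtain

$$\varphi(x_t)=h(t,z+u),\qquad|u|\le C\rho(t).\tag{4.3}$$

On a ball of fixed radius about $(0,z)$, we have $\varphi(x_s)\le h(s,z')$, and the derivatives of $h$ are uniformly bounded. Since $h(0,z+u)\ge\varphi(\bar x)$, (4.2), (4.3) and Lemma 2.1 give (3.2) again.

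**Step 2: proof of (a).** Here $u/t$ is bounded, so

$$\varphi(x_t)=\varphi(\bar x)+t\Phi_1(y_t)+\tfrac12t^2\nabla^2h(0,z)[(1,u/t)]^2+o(t^2).$$

Every sequence $t\downarrow0$ has a subsequence along which the chart is fixed and $y_t$, $u/t$ converge. By (3.2), the limit of $y_t$ lies in $S_1$. Since $\Phi_1(y_t)\ge\varphi'(\bar x;d)$, (4.2) bounds the lower limit in (2.1) from below by $\Phi(d,r)$. Lemma 2.1 gives the matching upper bound.

**Step 3: control of the cubic term.** For (b), replace $\rho$ by $\rho(t)+t^{3/4}$. Then (4.1) still holds, and $t=o(\rho(t))$. By monotonicity of $\rho$,

$$\varepsilon=\varepsilon(t):=\frac{\rho(t)^2}t\le2\int_t^{2t}\frac{\rho(s)^2}{s^2}\,ds\longrightarrow0.\tag{4.4}$$

Let $\psi(t)=\varphi(x_t)-\varphi(\bar x)-t\varphi'(\bar x;d)$, and subtract the same affine function from $h$. By Lemma 2.1, there is $K\ge1$ such that $N(t):=K-\psi(t)/t^2\ge1$ for small $t$.

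With derivatives taken at $(0,z)$, put

$$\beta=\partial_th\ge0,\quad c=\tfrac12\partial_t^2h,\quad B=t\,\partial_t\nabla_zh\,u,\quad P=\tfrac12\nabla_z^2h[u]^2\ge0,\quad T=\tfrac16\nabla_z^3h[u]^3.$$

Uniformly in $\lambda,\mu\in[0,2]$,

$$h(\lambda t,z+\mu u)=\lambda t\beta+\lambda^2ct^2+\lambda\mu B+\mu^2P+\mu^3T+O(\varepsilon t^2),\tag{4.5}$$

because the omitted terms are $O(t\rho(t)^2+\rho(t)^4)$.

Since $|u|/\varepsilon\le Ct/\rho(t)\to0$, we also have

$$0\le h(0,z\pm u/\varepsilon)\le\varepsilon^{-2}P\pm\varepsilon^{-3}T+C\varepsilon^{-4}\rho(t)^4.$$

Hence $|T|\le\varepsilon(P+Ct^2)$.

Next, the inequality $h(t,z+u)\le h(t,z+u/2)$ and (4.5) give $B\le-\frac32P-\frac74T+O(\varepsilon t^2)$. Therefore

$$\psi(t)\le t\beta-\tfrac12P-\tfrac34T+Ct^2\le t\beta-\tfrac14P+Ct^2$$

for small $t$. Thus $P\le C(t\beta+t^2N(t))$, and

$$|T|\le C\varepsilon\big(t\beta+t^2N(t)\big).\tag{4.6}$$

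**Step 4: almost monotonicity.** Take $\mu=\lambda\in[1,2]$ in (4.5). Since $1-1/\lambda\ge(\lambda-1)/2$, estimate (4.6) gives, for small $t$,

$$\frac{\psi(\lambda t)}{\lambda^2}\le\psi(t)-\Big(1-\frac1\lambda\Big)t\beta+(\lambda-1)T+C\varepsilon t^2\le\psi(t)+C\varepsilon t^2N(t).$$

Equivalently, $N(\lambda t)\ge(1-C\varepsilon(t))N(t)$. Iterating along $t,2t,4t,\dots$ and using (4.4), we obtain

$$N(s)\ge N(t)\exp\Big(-C\int_0^{2s}\rho(a)^2a^{-2}\,da\Big)$$

for all small $s$ and all $0<t<s$. Letting $t\downarrow0$ shows that $\limsup_{t\downarrow0}N(t)$ is finite. Letting $s\downarrow0$ afterwards shows that it is at most $\liminf_{s\downarrow0}N(s)$. So $N$ has a finite limit. □

Both conditions on $\rho$ are necessary, even for $C^\infty$ data with no active constraint.

**Theorem 4.2.** *Let $\rho$ be a modulus that is not $O(t)$. There is a $C^\infty$ problem with $n=1$, $m=2$ and $\bar x=0$ that satisfies (A) and (ND), has a $\rho$-calm solution map, and violates (2.3) for $d=1$, $r=0$. If (4.1) fails, the problem can be chosen so that $\varphi''(0;1,0)$ does not exist.*

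*Proof.* **Step 1: scales.** Replace $\rho$ by $\min\{\rho(t),\sqrt t/10\}$. We still have $\rho(t)/t\to\infty$. Divergence in (4.1) is also preserved. Indeed, either $\rho$ is unchanged near $0$, or there are arbitrarily small $t$ for which $[t,2t]$ contributes at least $1/200$ to the new integral.

The function $t^2/\rho(t)^2$ is continuous, nondecreasing, and tends to $0$ at $0$. For $i\ge i_0$, with $i_0$ large, choose $t_i$ such that

$$t_i^2/\rho(t_i)^2=\tau_i:=2^{-i},$$

and put $\varepsilon_i=t_i/\tau_i=\rho(t_i)^2/t_i$. Then

$$t_{i+1}\le t_i/\sqrt2,\qquad\varepsilon_i\le\frac1{100},\qquad\int_{t_{i+1}}^{t_i}\frac{\rho(t)^2}{t^2}\,dt\le2\varepsilon_i.$$

Choose $c_i\in[1,2]$ with $|c_i-c_{i-1}|\le\varepsilon_i/4$. If (4.1) fails, then $\sum\varepsilon_i=\infty$, and we let $c_i$ take each of the values $1$ and $2$ infinitely often.

**Step 2: competing branches.** For $t>0$, let $k_i(t)=\tau_it/(\tau_i+t)$ and

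$$D_i(t)=c_{i-1}k_{i-1}(t)-c_ik_i(t)=k_i(t)\Big(c_{i-1}-c_i+\frac{c_{i-1}t}{2\tau_i+t}\Big).$$

Both factors increase strictly with $t$. The first is positive, and at $t=t_i$ the second lies in $(0,\frac54\varepsilon_i]$. Hence $D_i(t)-D_i(t_i)$ has the sign of $t-t_i$, and

$$0<\beta_i:=\sum_{l>i}D_l(t_l)\le t_i/25.$$

Put $m_i(t)=\beta_i-c_ik_i(t)$. Then $m_i(t)-m_{i-1}(t)=D_i(t)-D_i(t_i)$, and $m_l(t)\to0$ as $l\to\infty$. So, for $t\in(t_{i+1},t_i]$, the minimum of $m_l(t)$ over $l$ is negative. It is attained at $l=i$, possibly at $l=i-1$, and nowhere else.

For $x>0$, the quadratic

$$f_l(x,u)=(\tau_l+x)u^2-2\sqrt{c_l\tau_l}\,xu+\beta_lx$$

has minimum $x\,m_l(x)$, attained only at $u_l(x)=\sqrt{c_l\tau_l}\,x/(\tau_l+x)$. For $x\in(t_{i+1},t_i]$ and $l\in\{i-1,i\}$,

$$|u_l(x)|\le\sqrt2\,x/\sqrt{\tau_i}\le\sqrt2\,\rho(x).\tag{4.7}$$

**Step 3: one smooth problem.** Choose smooth functions $\chi_l:\mathbb R\to[0,1]$ with maximum $1$, supported in $(\frac1{l+1},\frac1l)$, whose $k$th derivatives are $O(l^{2k})$. The function

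$$R(x,y)=xy_1^2+\sum_{l\ge i_0}\chi_l(y_2)\big(f_l(x,y_1)-xy_1^2\big)$$

is $C^\infty$, because the coefficients of $f_l-xy_1^2$ are $O(2^{-l/2})$.

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on $[-1,1]^2$, and supported in $(-2,2)^2$. Put $\tilde\chi(y)=\chi(y_1-5,y_2)$. Let $b\ge0$ be smooth and vanish exactly on $\{|y|\le10\}$. Define

$$f(x,y)=\chi(y)R(x,y)+Kx\,\tilde\chi(y)+b(y),\qquad g(x,y)=|y|^2-121.$$

Then $f(0,\cdot)\ge0$. The set $S(0)$ contains $\{0\}\times[-1,1]$ and $\operatorname{supp}\tilde\chi$, and it lies in $\{|y|\le10\}$. The constraint is inactive on $S(0)$, so (A) and (ND) hold.

For $x<0$, we have $\chi R\ge-C|x|$. Choosing $K>C$ gives $S(x)=\{\tilde\chi=1\}\subset S(0)$.

For small $x\in(t_{i+1},t_i]$, the value $R(x,y)$ is a convex combination of $xy_1^2\ge0$ and one of the values $f_l(x,y_1)$. By Step 2, $\varphi(x)=x\,m_i(x)$, and every solution has $\chi_l(y_2)=1$ and $y_1=u_l(x)$ for some $l\in\{i-1,i\}$. By (4.7), $S$ is $\rho$-calm.

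**Step 4: the derivative and the formula.** For small $x>0$ we have $-2x^2\le\varphi(x)\le0$, so $\varphi'(0;1)=0$. Moreover,

$$\frac{\varphi(t_i)}{t_i^2}=\frac{\beta_i}{t_i}-\frac{c_i}{1+\varepsilon_i}\in[-c_i,\,-c_i+0.06].\tag{4.8}$$

If (4.1) fails, this sequence does not converge.

It remains to compute $\Phi(1,0)$. The function $f$ is affine in $x$, with

$$\partial_xf=\chi y_1^2+\sum_l\chi\chi_l\big(\beta_l-2\sqrt{c_l\tau_l}\,y_1\big)+K\tilde\chi.$$

On $S(0)$, all products $\chi\chi_ly_1$ vanish. Thus $\Phi_1=\partial_xf\ge0$ there, with equality at the origin. At a point of $S_1$, the nonnegative functions $\chi y_1^2$, $\chi\chi_l$ and $\tilde\chi$ all vanish, and hence so do their gradients. Therefore $\nabla_y\partial_xf=0$ at that point, and $Q=\nabla^2_{yy}f[v]^2\ge0$. So $\Phi(1,0)=0$, which is incompatible with (4.8) if (2.3) holds. □

For example, a modulus equal to $\sqrt t\,|\log t|^{-a}$ near $0$ guarantees the existence of $\varphi''$ in this class exactly when $a>1/2$.

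Without strict complementarity, even calmness is insufficient.

**Example 4.1.** Let $p(s)=e^{-1/s^2}$ and $b(s)=p(s)\mu(\log p(s))$, where $\mu(a)=(2+\sin a)/4$ and $p(0)=b(0)=0$. Both $p$ and $b$ are $C^\infty$. On the fixed box $[0,1]\times[-1,1]$, minimize

$$f(x,y)=(y_1-p(y_2))^2+2x(y_1-p(y_2))+x\,b(y_2).$$

LLICQ holds everywhere, and $S(0)$ is the curve $y_1=p(y_2)$. For fixed $y_2$, the optimal value of $y_1-p(y_2)$ is the projection of $-x$ onto an interval containing $0$. So every solution lies within $|x|$ of $S(0)$, and $S$ is $\rho$-calm for every modulus $\rho$. For $d=1$ we have $S_1=\{0\}$.

The function $p\mapsto p\,\mu(\log p)$ is increasing. Hence, for $0<x<1/e$, only the values $p(y_2)=ax$ with $0\le a\le1$ matter, and

$$\frac{\varphi(x)}{x^2}=\min_{0<a\le1}\big\{a^2-a\big(2-\mu(\log a+\log x)\big)\big\}.$$

The right-hand side is bounded and periodic in $\log x$. It is at least $-49/64$, with equality exactly when $\sin\log(7x/8)=-1$. It is therefore not constant, and $\varphi''(0;1,0)$ does not exist.

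The last example shows that failure of the formula affects the optimality conditions themselves.

**Example 4.2.** For $|x|\le\frac12$, minimize $f=y_2$ subject to

$$g_1=xy_1^4-y_2\le0,\qquad g_2=x^2-y_1^4-y_2\le0,\qquad y_1^2\le1,\qquad y_2\le1.$$

LMFCQ holds at every feasible point. The identity

$$(1+x)y_2-x^3=-g_1-xg_2\tag{4.9}$$

gives $\varphi(x)=x^3/(1+x)$ for $x\ge0$, attained at $y_1^4=x^2/(1+x)$. For $x\le0$, we have $\varphi(x)=x$. Since $S(0)=[-1,1]\times\{0\}$ and $|\varphi(x)|\le|x|$, the map $S$ is calm. Also $\Phi_1(y)=d\,y_1^4$, so $S_1\ne\emptyset$ for every $d$. Thus hypotheses $\mathscr H(1)$–$\mathscr H(4)$ of [4] hold.

For $d=1$ and $r=0$, we have $S_1=\{0\}$. The multipliers in $\Lambda^2(0)$ are given by $w_1,w_2\ge0$ with $w_1+w_2=1$, and $Q=2w_2$. Hence

$$\Phi(1,0)=2,\qquad\text{whereas}\qquad\varphi''(0;1,0)=0.$$

Now take $F=g_1$ and $G=x^2-\frac14$. Whenever $G\le0$ and $g\le0$,

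$$0\le-F\le2(f-\varphi).$$

This follows from (4.9) for $x\ge0$, and from $xy_1^4\ge x$ for $x\le0$. So the origin is a partially calm global solution of (BOP).

The direction $\xi=(1,0,0)$ is critical. For $\eta=(0,0,a)$, system (3.6) reads

$$(1-\kappa)a<2,\qquad-a<0,\qquad2-a<0.$$

For every $\kappa>0$, it is solved by any $a$ slightly larger than $2$. Since $r=0$, this is also the system of [4, Theorem 3.2]. That theorem therefore fails for polynomial data, even after the correction in Remark 3.1.

## Conclusion

Under (A), we have determined the calmness moduli that guarantee the second-order formula for $\varphi$, and those that guarantee the existence of $\varphi''$, in three classes of lower-level problems. For convex problems, calmness and smoothness trade off through the condition $\omega\rho=o(t)$, and Lipschitz Hessians make calmness unnecessary. For nondegenerate $C^4$ problems, the formula requires calmness, while existence is governed by the integral (4.1). For general smooth problems, calmness gives neither conclusion.
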